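\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Lit}{\mathfrak{Lit}}
\newcommand{\Act}{\mathfrak{Act}}
\newcommand{\Stat}{\mathcal{S}}
\newcommand{\Tree}{\mathbb{T}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\walking}{\mathit{walking}}
\newcommand{\alive}{\mathit{alive}}
\newcommand{\tease}{\mathit{tease}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{A sharp threshold for the ramification problem\\ under random static laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
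An action theory can be modular, in the sense of Herzig and Varzinczak, only if
its dependence relation lists enough indirect effects. We ask how many are
enough. We take $\alpha n$ random clauses of width $k\ge3$ over $n$ fluents as
static laws, and for each literal one action that makes it true and is always
executable. With high probability, $O(n)$ dependences suffice when $\alpha$ is
below the pure literal threshold, which is about $1.637$ for $k=3$, and no
linear number suffices above it. Above the threshold we prove that
$\Omega(n^2)$ dependences are needed if $\alpha\le2$, and at every density if
$k$ is large. For $\alpha\le2$ almost every action needs either boundedly many
or linearly many dependences, and we find the proportion of each kind. For
$k=3$ and $\alpha\le 2$ this happens although, in every single state, almost
every literal can be made true by changing boundedly many fluents.
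\end{abstract}

\tableofcontents

\section{Introduction}

A description of a dynamic domain says which states are possible, what the
actions bring about, and when they can be executed. Herzig and
Varzinczak~\cite{HV} argued that such a description should be {\em modular} as
well as consistent. In particular, the laws about actions should not yield
static laws that the designer never stated. They solve the frame problem by
means of a {\em dependence relation}~\cite{CGH}, which lists for each action
the literals that it may make true.

These two devices pull in opposite directions. Suppose that teasing a turkey
is always possible and makes it walk, and that whatever walks is alive. If we
leave out the dependence of $\alive$ on $\tease$, the theory proves that the
turkey is always alive, and it is not modular. We can avoid omissions by letting
every action affect every literal, but then no frame axiom is left. The point of
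a dependence relation is that it is short: this is how the approach is meant to
meet Reiter's demand for a parsimonious solution to the frame
problem~\cite{Reiter}.

How many dependences does modularity need? A chain of implications among $n$
fluents forces quadratically many, so the worst case is not informative. We ask
instead what happens for typical static laws, using the random clause sets on
which consistency itself has long been studied~\cite{MSL}. There are $\alpha n$
clauses of width $k\geq3$. For each literal there is an action that makes it
true and is always executable.

We show that the answer changes at the density $\alpha_k$ at which the pure
literal rule stops solving random formulas. Below $\alpha_k$ a linear number of
dependences suffices. Above $\alpha_k$ no linear number does. The number needed
is then at least quadratic, for every $k$ as long as $\alpha\le2$, and at all
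densities if $k$ is large. For $k=3$ the change occurs at
$\alpha_3\approx1.637$, where the proportion of actions that need linearly many
dependences jumps from $0$ to about $0.715$. The static laws remain consistent
well beyond that point. For large $k$ the gap is exponential: $\alpha_k$ is
about $2\ln k/k$, while consistency lasts until about $2^k\ln2$.

Earlier results on frozen variables~\cite{ART,ACO} yield a quadratic bound for
large $k$ and densities above roughly $2^k\ln k/k$. They exhibit a state in
which most changes have long ramifications. For $k=3$ and $\alpha\le2$ we show
that there is no such state. The cost arises because a dependence relation does
not mention the context, so one list has to serve all states. Our proof
accordingly builds, for each short list, a state that defeats it.

Section~\ref{prelim} fixes the setting and Section~\ref{results} states the
results. We treat densities below the threshold in Section~\ref{below}.
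Section~\ref{above} contains the main construction, which starts from a
suitable state, and Section~\ref{states} supplies that state. We discuss
related work in Section~\ref{related} and then conclude. The longer
probabilistic arguments are in the appendices.

\section{Preliminaries}\label{prelim}

\subsection{Action theories and modularity}

We use the framework of~\cite{HV}. The atoms, or fluents, are $p_1,\dots,p_n$,
and $\Lit$ is the set of the $2n$ literals. An {\em action theory}
$\mathcal T$ consists of a set $\Stat$ of static laws, which are classical
formulas, and of sets $\mathcal E$, $\mathcal X$, $\mathcal I$ of effect laws
$\varphi\to[a]\psi$, executability laws $\varphi\to\langle a\rangle\top$ and
inexecutability laws $\varphi\to[a]\bot$. A {\em state} is a valuation
satisfying $\Stat$. We identify it with the set of its true literals.

A {\em dependence relation} is a relation ${\leadsto}\subseteq\Act\times\Lit$
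between actions and literals. A $\leadsto$-model is a Kripke model in which a
literal $\ell$ can turn from false to true along an $a$-arrow only if
$a\leadsto\ell$. We write $\models_\leadsto$ for global consequence in these
models, and $\models_{\sf PDL}$ for global consequence in all Kripke models.
We call $\mathcal T$ {\em modular} with $\leadsto$ if it satisfies the following
postulates of~\cite{HV}, where $\varphi$ is classical.
\begin{itemize}
\item[] {\bf PC*} (consistency): $\mathcal T\not\models_\leadsto\bot$.
\item[] {\bf PS*} (no implicit static laws): if
$\mathcal T\models_\leadsto\varphi$, then $\Stat\models\varphi$.
\item[] {\bf PI*} (no implicit inexecutability laws): if
$\mathcal T\models_\leadsto\varphi\to[a]\bot$, then
$\Stat,\mathcal I\models_{\sf PDL}\varphi\to[a]\bot$.
\end{itemize}

\subsection{The cost of an action}

Given $\Stat$, let $\mathcal T_\Stat$ be the theory with static laws $\Stat$,
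one action $a_\ell$ for each literal $\ell$, and
\[
\mathcal E=\{[a_\ell]\ell:\ell\in\Lit\},\qquad
\mathcal X=\{\langle a_\ell\rangle\top:\ell\in\Lit\},\qquad
\mathcal I=\emptyset .
\]

\begin{definition}
A set $D\subseteq\Lit$ is {\em adequate} for $\ell$ if for every state $w$
there is a state $w'$ with $\ell\in w'$ and $w'\setminus w\subseteq D$. The
least size of an adequate set is $\cost(\ell)$. If no state contains $\ell$, we
put $\cost(\ell)=\infty$. Finally, $\dep(\Stat)=\sum_{\ell\in\Lit}\cost(\ell)$.
\end{definition}

\begin{example}
For $\Stat=\{\walking\to\alive\}$, the literal $\walking$ has cost $2$ and the
literal $\alive$ has cost $1$.
\end{example}

Any state containing $\ell$ is an adequate set for $\ell$. So $\dep(\Stat)$ is
either infinite or at most $2n^2$. By the next lemma, it is the least size of a
dependence relation with which $\mathcal T_\Stat$ is modular.

\begin{lemma}\label{adequate}
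Let $\Stat$ be consistent. The following are equivalent for a dependence
relation $\leadsto$.
\begin{enumerate}
\item For each $\ell$, the set $\{u:a_\ell\leadsto u\}$ is adequate for $\ell$.
\item $\mathcal T_\Stat$ is modular.
\item $\mathcal T_\Stat$ satisfies {\bf PS*}.
\item $\mathcal T_\Stat$ without its executability laws satisfies {\bf PI*}.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume 1. Take all states as worlds. Draw an $a_\ell$-arrow from $w$ to $w'$
whenever $\ell\in w'$ and $a_\ell\leadsto u$ for all $u\in w'\setminus w$.
This is a $\leadsto$-model of $\mathcal T_\Stat$ in which every action is
executable in every state. If $\neg\varphi$ or $\varphi\to[a]\bot$ holds
throughout it, then $\Stat\models\neg\varphi$. This gives 2, 3 and 4.

If 1 fails, some state $w$ has no $a_\ell$-successor in any $\leadsto$-model of
$\Stat\cup\mathcal E$. Then $\bigwedge w\to[a_\ell]\bot$ is an implicit
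inexecutability law. Together with $\langle a_\ell\rangle\top$ it yields the
implicit static law $\neg\bigwedge w$. So 2, 3 and 4 fail.
\end{proof}

The second half of the proof does not depend on what other action laws are
present. Our lower bounds on $\cost(\ell)$ therefore hold for any always
executable action with the unconditional effect $\ell$, in any modular theory
whose static laws are $\Stat$.

\subsection{Random static laws}

Fix $k\ge3$ and $\alpha>0$. Unless we say otherwise, $\Stat$ consists of
$m=\lfloor\alpha n\rfloor$ independent clauses, each a uniformly random
$k$-tuple of literals on distinct atoms. An event holds {\em with high
probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$.
Constants may depend on $k$ and $\alpha$. Put
\[
\lambda=\frac{k\alpha}2,\qquad f(y)=1-e^{-\lambda y^{k-1}},\qquad
\alpha_k=\frac2k\,\min_{\mu>0}\frac{\mu}{(1-e^{-\mu})^{k-1}},
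\]
and let $q$ be the largest fixed point of $f$ in $[0,1]$. The number $\alpha_k$
is the pure literal threshold~\cite{BFU,LMS,Molloy}. Taking $\mu=k/2$ shows
that $\alpha_k<2$.

For $y=1-e^{-\mu}$, we have $f(y)>y$ exactly when
$\lambda>\mu/(1-e^{-\mu})^{k-1}$. This function of $\mu$ first decreases and
then increases, because its derivative has the sign of $(e^\mu-1)/\mu-(k-1)$.
So $q=0$ if $\alpha<\alpha_k$. If $\alpha>\alpha_k$, then $0<q<1$ and $f(y)>y$
for all $y$ slightly below $q$.

We use two published results on consistency. For $k=3$, the set $\Stat$ is
w.h.p.\ consistent if $\alpha\le3$~\cite{FS}. Keeping three literals of each
clause extends this to all $k\ge3$. For all sufficiently large $k$, it is
w.h.p.\ consistent if $\alpha\le0.6\cdot2^k$~\cite{AP}.

The {\em incidence graph} of $\Stat$ has the atoms and the clauses as vertices,
and joins each clause to its atoms. Distances refer to this graph, with a
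literal located at its atom. The {\em $t$-ball} around a vertex is the subgraph
induced by the vertices within distance $t$ of it. Let $\Tree$ be the following
random tree. Its root is an atom. Each literal of each atom occurs in an
independent Poisson$(\lambda)$ number of child clauses. Each such clause has
$k-1$ new atoms with uniformly random signs.

The following properties are standard.
\begin{description}
\item[(G1)] For fixed $t$, the proportion of atoms whose $t$-ball has a given
signed isomorphism type converges in probability to the probability of that
type in $\Tree$. This remains true if types record the relative order of the
indices of the atoms, which in $\Tree$ is uniformly random. The expected number
of cycles of any fixed length is bounded.
\item[(G2)] W.h.p.\ no atom occurs in more than $\ln n$ clauses. For
$t=O(\ln\ln n)$, the $t$-balls around one or two given atoms can be coupled
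with those of independent copies of $\Tree$, with failure probability at most
$n^{-1+o(1)}$.
\item[(G3)] For all $t$ and $\eps>0$ there is $\delta>0$ such that w.h.p.\ every
set of at most $\delta n$ vertices has at most $\eps n$ vertices within
distance $t$ of it.
\item[(G4)] For every $\theta>0$ there is $\delta>0$ such that w.h.p.\ every
subgraph with $v$ vertices, at most $\delta n$ of them atoms, has at most
$(1+\theta)v$ edges.
\end{description}
Breadth-first exploration gives (G1) and (G2). For (G3), the probability that
some $\lfloor\delta n\rfloor$ atoms meet $\eps n$ clauses is at most
$2^{n+m}(k\delta)^{\eps n}$, and we iterate. For (G4), the expected number of
counterexamples with $v$ vertices, $j$ of them atoms, is at most
\[
\binom{n+m}{v}2^{kv}(j/n)^{(1+\theta)v}\le\bigl(C(j/n)^\theta\bigr)^v
\]
for a constant $C$. For small $\delta$ the sum over $v$ and
$j\le\min(v,\delta n)$ tends to $0$.

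\section{Thresholds}\label{results}

When can the designer of $\mathcal T_\Stat$ manage with a bounded number of
dependences per action, on average? Our main theorem answers this at every
density other than $\alpha_k$. Throughout, $k_0$ is a sufficiently large
absolute constant.

\begin{theorem}\label{main}
Let $k\ge3$.
\begin{enumerate}
\item If $\alpha<\alpha_k$, there is $c$ such that w.h.p.\ $\dep(\Stat)\le cn$.
\item If $\alpha>\alpha_k$, then for every $c$, w.h.p.\ $\dep(\Stat)>cn$.
\item If $\alpha>\alpha_k$, and either $\alpha\le2$ or $k\ge k_0$, there is
$\delta>0$ such that w.h.p.\ $\dep(\Stat)\ge\delta n^2$.
\end{enumerate}
\end{theorem}

Which actions are expensive? The next theorem shows that almost none have an
intermediate cost. It also shows that the quadratic bound is not caused by
actions whose effect contradicts the static laws.

\begin{theorem}\label{split}
Let $k\ge3$ and $\alpha>\alpha_k$. Suppose that $\alpha\le2$, or that
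$k\ge k_0$ and $\alpha\le2^k/\sqrt k$. For every $\eta>0$ there are $b$ and
$\delta>0$ such that w.h.p.
\begin{enumerate}
\item at least $2(1-q-\eta)n$ literals $\ell$ have $\cost(\ell)\le b$, and
\item at least $2(q-\eta)n$ literals $\ell$ have $\delta n<\cost(\ell)\le n$.
\end{enumerate}
\end{theorem}

One might expect the explanation to be some state in which many actions have
very long ramifications. Just above $\alpha_3$ this is not so.

\begin{theorem}\label{single}
Let $k=3$ and $\alpha\le2$. For every $\eta>0$ there is $b$ such that w.h.p.\
the following holds for every state $w$. For all but $\eta n$ literals $\ell$,
some state containing $\ell$ differs from $w$ on at most $b$ atoms.
\end{theorem}

The three proofs are completed in Section~\ref{states}.

\section{Few dependences}\label{below}

An {\em autarky}~\cite{MS} is a consistent set $D$ of literals such that every
clause containing the complement of a member of $D$ also contains a member of
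$D$. Overwriting a state by an autarky gives a state. So an autarky is adequate
for each of its members.

We look for autarkies recursively. No literal has a certificate of height
$0$. A {\em certificate} for $\ell$ of height at most $t+1$ consists of $\ell$
and, for each clause containing $\neg\ell$, a certificate of height at most $t$
for another literal of that clause.

Call $\ell$ {\em $t$-regular} if it has a certificate of height at most $t$ and
its $2t$-ball is a tree. A branch of the certificate reaches a literal $u$
through a clause containing $u$ and continues through one containing $\neg u$,
so it never backtracks. In a tree, therefore, no atom is reached twice, and the
literals of the certificate form an autarky.

The dual notion describes what stands in the way of a certificate.

\begin{definition}
A clause containing a literal $u$ is a {\em reason} for $u$. Its {\em premises}
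are the complements of its other literals. It is a reason {\em in} a set $K$ if
all its premises belong to $K$. We put $K_0=\Lit$, and let $K_{t+1}$ be the set
of literals that have a reason in $K_t$.
\end{definition}

In the turkey example, the static law is a reason for $\neg\walking$ with the
premise $\neg\alive$. If the premise holds and the action cannot change it, the
action cannot make the turkey walk.

By induction, $\ell$ has a certificate of height at most $t$ if and only if
$\neg\ell\notin K_t$. Let $q_t$ be the probability that a given root literal of
$\Tree$ belongs to $K_t$. Then $q_0=1$ and $q_{t+1}=f(q_t)$, so $q_t$ decreases
to $q$.

\begin{lemma}\label{cheap}
For every $\alpha$ and $\eta>0$ there is $b$ such that w.h.p.\ at least
$2(1-q-\eta)n$ literals have cost at most $b$.
\end{lemma}
\begin{proof}
Choose $t$ with $q_t<q+\eta/3$. Choose $b$ so that the $2t$-ball of $\Tree$ has
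more than $b$ atoms with probability less than $\eta/3$. Apply (G1).
\end{proof}

Below $\alpha_k$ we have $q=0$, so almost all actions are cheap. To bound
$\dep(\Stat)$ we must also control the remaining ones.

\begin{theorem}\label{upper}
If $\alpha<\alpha_k$, there is $c$ such that w.h.p.\ every literal belongs to an
autarky, and these autarkies can be chosen with total size at most $cn$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\section{No local repair}\label{above}

Suppose we want to show that a set $D$ is not adequate for $\ell$. We choose a
reason for $\neg\ell$, then reasons for those of its premises that $D$ allows to
change, and so on. If all the chosen literals hold in one state, no successor
of that state contains $\ell$. There are two difficulties. The chosen literals
must be extended to a state, and they may contradict one another.

\begin{example}
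Let $\Stat=\{\neg p_1\vee p_2\vee p_3,\ \neg p_2\vee p_4\vee p_5,\
\neg p_3\vee\neg p_4\vee p_6\}$ and $D=\{p_1,p_2,p_3\}$. Starting from
$\neg p_1$, the procedure chooses both $\neg p_4$ and $p_4$. Indeed $D$ is
adequate for $p_1$: we make $p_2$ true if $p_4$ holds, and $p_3$ true otherwise.
\end{example}

A set $D$ of linear size can span linearly many cycles like the one in this
example. We shall cut all of them at widely separated places, and show that the
choice of reasons can avoid every cut.

\subsection{Cutting the cycles}

\begin{lemma}\label{cut}
Let $\rho\ge1$, and let $H$ be a finite graph with no cycle of length at most
$16\rho+6$. Suppose that every subgraph with $v$ vertices has at most
$(1+\theta)v$ edges, where $\theta=1/(12\rho+4)$. For every vertex $v_0$ there
is a set $F$ of other vertices that meets every cycle, such that distinct
members of $F\cup\{v_0\}$ are at distance more than $\rho$ in $H$.
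\end{lemma}
\begin{proof}
We use induction on the number $v$ of vertices, the case $v=1$ being trivial.
A vertex other than $v_0$ of degree at most $1$ can be deleted without changing
the cycles or the other distances. So assume there is none. Then $H$ contains a
cycle, and $v>16\rho+6$.

Let $B$ consist of $v_0$ and the vertices of degree at least $3$. The sum of
$\deg(x)-2$ over the latter vertices is at most $2\theta v+2$. Hence
$|B|\le2\theta v+3$, and the degrees in $B$ sum to at most $6\theta v+8$. The
components of $H-B$ are cycles and at most $3\theta v+4$ paths. If each had at
most $2\rho$ vertices, none would be a cycle, and we would have
\[
v\le2\theta v+3+2\rho(3\theta v+4)=v/2+8\rho+3,
\]
a contradiction.

So $H-v_0$ contains a path of $2\rho+1$ vertices that all have degree $2$ in
$H$. Delete this path, apply the induction hypothesis, and add the middle vertex
of the path to $F$. That vertex lies on every cycle that meets the path, and it
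is at distance more than $\rho$ from all undeleted vertices. A path between two
undeleted vertices that uses a deleted one is also longer than $\rho$.
\end{proof}

\subsection{Building a counterexample state}

\begin{definition}
A set $K$ of literals is {\em self-supporting} if each of its members has a
reason in $K$. For a set $Z$ of atoms, $K(Z)$ is the largest self-supporting set
with no literal on an atom of $Z$.
\end{definition}

The set $K(Z)$ exists because unions of self-supporting sets are
self-supporting. We also need a measure of how easily a given state can be
modified. The following one is the whitening time of~\cite{ART,BDSZ}.

\begin{definition}
Let $\sigma$ be a state. A clause is {\em critical} for an atom $x$ if its only
literal true in $\sigma$ is on $x$. No atom has {\em depth} $0$ in $\sigma$. An
atom $x$ has depth at most $t+1$ if every clause critical for $x$ contains
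another atom of depth at most $t$. If this yields no bound, the depth is
infinite.
\end{definition}

The next theorem is deterministic. It holds for any set $\Stat$ of clauses, each
on distinct atoms.

\begin{theorem}\label{lock}
Let $R,L\ge1$ and $\rho=4(R+L+1)$. For a vertex $z$, let $N(z)$ be the set of
atoms within distance $2R$ of $z$. Let $\sigma$ be a state, $Z$ a set of atoms,
$\ell$ a literal with $\neg\ell\in K(Z)$, and $D\subseteq\Lit$. Suppose that:
\begin{enumerate}
\item $Z$ contains every atom of depth more than $R$ in $\sigma$, and every atom
within distance $2R$ of a cycle of length at most $16\rho+6$;
\item $|K(Z)\setminus K(Z\cup N(z))|<L$ for every vertex $z$;
\item every subgraph whose atoms lie within distance $2R$ of $D\cup\{\ell\}$ has
at most $1+1/(12\rho+4)$ times as many edges as vertices.
\end{enumerate}
Then $D$ is not adequate for $\ell$.
\end{theorem}
\begin{proof}
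Supersets of adequate sets are adequate, so we may assume that $\ell\in D$. Put
$K=K(Z)$ and $P=\{u\in K:\neg u\in D\}$. Thus $\neg\ell\in P$. Let $H$ be the
subgraph induced by all the clauses and by the atoms within distance $2R$ of
$P$. By 1 and 3, Lemma~\ref{cut} applies to $H$, with the atom of $\ell$ as
$v_0$. Let $F$ be the set it provides.

\medskip\noindent{\bf Step 1: avoiding the cuts.}
For $z\in F$, let $\Lambda_z$ be the least subset of $K$ that contains
\begin{itemize}
\item every member of $K$ within distance $2R$ of $z$ in $H$, and
\item every $u\in P$ such that each reason for $u$ in $K$ has a premise in
$\Lambda_z$.
\end{itemize}
By induction on the construction of $\Lambda_z$, it is disjoint from the
self-supporting set $K(Z\cup N(z))\subseteq K$. So $|\Lambda_z|<L$ by 2. A
literal added by the second rule has a reason in $K$, and this reason lies in
$H$ together with its atoms. The literal is therefore within distance $2$ in $H$
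of one added earlier. Hence all of $\Lambda_z$ lies within distance $2R+2L$ of
$z$ in $H$.

Put $K'=K\setminus\bigcup_{z\in F}\Lambda_z$. Since $v_0$ is at distance more
than $\rho$ from $F$ in $H$, we have $\neg\ell\in K'$. We claim that every
$u\in P\cap K'$ has a reason in $K'$. At most one $z\in F$ is within distance
$2R+2L+2=\rho/2$ of $u$ in $H$, and only for this $z$ can $\Lambda_z$ contain a
premise of a reason for $u$. If there is no such $z$, any reason in $K$ will do.
Otherwise, since $u\notin\Lambda_z$, some reason in $K$ has no premise in
$\Lambda_z$. Fix a reason $C_u$ in $K'$ for each $u\in P\cap K'$.

\medskip\noindent{\bf Step 2: choosing the literals.}
We generate walks in the incidence graph that start at $v_0$. Each ends at an
atom and is labelled by a literal on that atom. Some walks are {\em locked}. The
trivial walk is locked and has the label $\neg\ell$. A walk with the label $u$
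is extended by the following rules.
\begin{description}
\item[Lock.] Suppose the walk is locked and $\neg u\in D$. For each premise $u'$
of $C_u$, extend the walk through $C_u$ to the atom of $u'$. The new walk is
locked and has the label $u'$.
\item[Repair.] Suppose $u$ is false in $\sigma$. Consider each clause $C$ whose
only literal true in $\sigma$ is $\neg u$, except the last clause of the walk.
Extend the walk through $C$ to one atom of $C$ whose depth is smaller than that
of the atom of $u$. The new walk is not locked. Its label is the literal of $C$
on that atom.
\end{description}
The labels of locked walks belong to $K'$, so the first rule is well defined.
Their atoms are outside $Z$ and have depth at most $R$. So the second rule is
well defined too, and a walk consists of lock steps followed by at most $R-1$
repair steps.

A locked walk ends within distance $2$ of $P$, so all the walks lie in $H$. Each
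of their vertices is within distance $2R-1$ in $H$ of the end of a locked walk.
Such an end is at distance more than $2R$ from $F$ in $H$, because its label is
in $K'$. Therefore neither the vertices of the walks nor their neighbours in $H$
belong to $F$.

No walk backtracks. For repair steps this is stipulated. For a lock step, the
last clause of the walk, if any, contains $\neg u$, whereas $C_u$ contains $u$.
Moreover, the vertices of a walk determine its label: a step from the label $u$
is a lock step if its clause contains $u$, and a repair step if it contains
$\neg u$. In the forest $H-F$, a non-backtracking walk from $v_0$ is determined
by its end. So there are finitely many walks, their union is a tree $Y$, and
each atom of $Y$ receives exactly one label.

\medskip\noindent{\bf Step 3: the state.}
Let $w$ be the result of overwriting $\sigma$ by the labels. Every clause of $Y$
contains a label, so $w$ satisfies it. A clause $C$ outside $Y$ has at most one
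atom in $Y$, since otherwise it would close a cycle in $H-F$. If $w$ falsified
$C$, the only literal of $C$ true in $\sigma$ would be the complement of a
label. The repair rule would then have put $C$ in $Y$. So $w$ is a state.

Let $w'$ be a state with $w'\setminus w\subseteq D$. We show that $w'$ contains
the label $u$ of every locked walk, starting with the longest walks. If
$\neg u\notin D$, this follows from $u\in w$. Otherwise the premises of $C_u$
label longer locked walks and belong to $w'$. As $w'$ satisfies $C_u$, it
contains $u$. In particular $\neg\ell\in w'$, so $D$ is not adequate for $\ell$.
\end{proof}

\subsection{Applying the construction}

Condition 2 may fail for the first $Z$ that we try. We shall enforce it by
enlarging $Z$, which the following lemma allows us to do.

\begin{lemma}\label{stable}
Let $\alpha>\alpha_k$ and $\eta>0$. There is $\eps>0$ such that w.h.p.\
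$|K(Z)|\ge2(q-\eta)n$ for every set $Z$ of at most $\eps n$ atoms.
\end{lemma}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{theorem}\label{lower}
Let $\alpha>\alpha_k$ and $\eta>0$. There is $\eps>0$ such that for every $R\ge1$
there is $\delta>0$ for which w.h.p.\ the following holds. If some state has at
most $\eps n$ atoms of depth more than $R$, then at least $2(q-\eta)n$ literals
have cost more than $\delta n$.
\end{theorem}
\begin{proof}
Let $\eps$ be one third of the constant in Lemma~\ref{stable}. Given $R$, use
(G3) to choose $L$ so that any $2n/L$ vertices have at most $\eps n$ atoms
within distance $2R$. Put $\rho=4(R+L+1)$. By (G3) and (G4), there is $\delta>0$
such that condition 3 of Theorem~\ref{lock} holds for all $\ell$ and all $D$
with $|D|\le\delta n$.

Start with the set $Z$ of the atoms named in condition 1, for the given state.
By (G1) and (G3) it has at most $2\eps n$ members. As long as some vertex $z$
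violates condition 2, add $N(z)$ to $Z$. Each addition removes at least $L$
literals from $K(Z)$, so there are at most $2n/L$ additions. At the end
$|Z|\le3\eps n$, and hence $|K(Z)|\ge2(q-\eta)n$. By Theorem~\ref{lock},
$\cost(\ell)>\delta n$ whenever $\neg\ell\in K(Z)$.
\end{proof}

\section{Finding a suitable state}\label{states}

Theorem~\ref{lower} needs just one state in which most atoms have bounded depth.
The first two lemmas below provide it. At high densities we use a state of the
opposite kind, given by the third. The proofs are in Appendix~\ref{appC}.

\begin{lemma}\label{three}
Let $k=3$ and $\alpha\le2$. For every $\eps>0$ there is $R$ such that w.h.p.\
every state has at most $\eps n$ atoms of depth more than $R$.
\end{lemma}

\begin{lemma}\label{shallow}
Suppose that $k\ge3$ and $\alpha\le2$, or that $k\ge k_0$ and
$\alpha\le2^k/\sqrt k$. For every $\eps>0$ there is $R$ such that w.h.p.\ some
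state has at most $\eps n$ atoms of depth more than $R$.
\end{lemma}

\begin{lemma}\label{rigid}
Let $k\ge k_0$ and $\alpha\ge2^k/\sqrt k$. W.h.p.\ either $\Stat$ is
inconsistent, or there are a state $\sigma$ and at least $(1-1/k)n$ atoms $x$
with the following property. Every state that differs from $\sigma$ on $x$
differs from it on more than $n/k$ atoms.
\end{lemma}

We can now prove the results of Section~\ref{results}.

\begin{proof}[Proof of Theorem~\ref{main}]
Part 1 follows from Theorem~\ref{upper}, since $\Stat$ is w.h.p.\ consistent for
$\alpha<\alpha_k<2$.

For part 2 we may assume that $\Stat$ has a state $\sigma$, as otherwise
$\dep(\Stat)=\infty$. Take $\eps$ from Theorem~\ref{lower} with $\eta=q/2$, and
let $R$ be any constant. If at most $\eps n$ atoms have depth more than $R$ in
$\sigma$, then $\dep(\Stat)\ge q\delta n^2$.

Otherwise, by (G1), at least $\eps n/2$ atoms $x_0$ have depth more than $R$ and
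a $2R$-ball that is a tree. Let $w'$ be a state that differs from $\sigma$ on
such an atom. If $x_i$ has depth more than $R-i$ and $i<R$, some clause critical
for $x_i$ has all its other atoms of depth more than $R-i-1$. If $w'$ changes
$x_i$, it also changes one of these atoms, which we call $x_{i+1}$. A clause is
critical for at most one atom, so the resulting walk does not backtrack, and
$x_0,\dots,x_R$ are distinct. The literal on $x_0$ that is false in $\sigma$ thus
has cost more than $R$. Hence $\dep(\Stat)\ge\eps Rn/2$. Since $\eps$ does not
depend on $R$, part 2 follows.

Part 3 follows from Theorem~\ref{lower} and Lemma~\ref{shallow}, except when
$k\ge k_0$ and $\alpha>2^k/\sqrt k$. In that case Lemma~\ref{rigid} gives
$\dep(\Stat)\ge(1-1/k)n^2/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{split}]
Part 1 is Lemma~\ref{cheap}. By Theorem~\ref{lower} and Lemma~\ref{shallow}, at
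least $2(q-\eta/2)n$ literals have cost more than $\delta n$. It remains to see
that w.h.p.\ at most $\eta n$ literals have infinite cost. If more do, a further
random clause consists entirely of such literals with probability bounded away
from $0$. Then $\sqrt n$ further clauses make $\Stat$ inconsistent w.h.p. But in
the stated ranges, random static laws are w.h.p.\ consistent at a density
strictly larger than $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{single}]
Apply Lemma~\ref{three} with $\eps=\eta/2$. By (G1) there is $b$ such that, for
all but $\eta n/2$ atoms, the $2R$-ball is a tree with at most $b$ atoms. Let
$\ell$ be false in $w$, and let its atom have such a ball and depth at most $R$
in $w$. Start from the trivial walk labelled $\ell$, and apply only the repair
rule of Theorem~\ref{lock}, with $\sigma=w$. The walks and the clauses adjacent
to them stay in the ball. As in Step 3, overwriting $w$ by the labels gives a
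state. It contains $\ell$ and differs from $w$ on at most $b$ atoms.
\end{proof}

\begin{remark}
For $3\le k<k_0$ and $\alpha>2$, our general lower bound is superlinear, not
quadratic. Theorem~\ref{lower} makes it quadratic at any density at which the
conclusion of Lemma~\ref{shallow} holds.
\end{remark}

\section{Related work}\label{related}

The postulates and the construction behind Lemma~\ref{adequate} are due to
Herzig and Varzinczak~\cite{HV}, who also observe that a missing indirect
dependence shows up as an implicit inexecutability law. That static laws can
give rise either to ramifications or to qualifications was discussed by Lin and
Reiter~\cite{LR}. Lang, Lin and Marquis~\cite{LLM} study the complexity of
checking executability, and Varzinczak~\cite{Var} uses modularity in the
revision of action theories. We know of no earlier study of the size that a
dependence relation must have for typical static laws.

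The supermodels of Ginsberg, Parkes and Roy~\cite{GPR} are models in which small
changes have small repairs. Semerjian~\cite{Sem} studies the size of the least
repair, or rearrangement, in a typical solution of a random formula. Wang, Yin,
Yu and Zhang~\cite{WYYZ} use repair procedures based on trees of critical
clauses to study the connectivity of the solution space. In these works the
repair is chosen after the solution. An adequate set is chosen first and must
serve all solutions. Theorems~\ref{split} and~\ref{single} show that this order
of quantifiers matters.

The closest earlier lower bounds come from frozen variables. Achlioptas and
Ricci-Tersenghi~\cite{ART} establish their existence for large $k$ at densities
of order $2^k$. Achlioptas and Coja-Oghlan~\cite{ACO} show that most variables
of a typical solution are rigid between $(1+o_k(1))2^k\ln k/k$ and
$(1-o_k(1))2^k\ln2$. Lemma~\ref{rigid} is a version of these results, for which
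we include a short proof. Our contribution is to bring the quadratic bound down
to $\alpha_k$, where it is sharp, and to obtain it there for every $k\ge3$.
Braunstein et al.~\cite{BDSZ} predict by the cavity method that unfrozen
solutions exist for large $k$ far beyond the range of Lemma~\ref{shallow}. The
count in Lemma~\ref{three} is an approximate form of the count of covers
in~\cite{KSS}.

The pure literal threshold was analysed in~\cite{BFU,LMS,Molloy}. Montanari and
Shah~\cite{MSh} gave an upper bound on the Gibbs uniqueness threshold of the
tree $\Tree$, and Chatterjee et al.~\cite{Cha} point out that this bound is the
pure literal threshold. A statement about the tree does not say whether a given
boundary condition occurs in a state of the finite formula, and it does not
cover sets of linear size. Theorem~\ref{lock} deals with these two points. The
pure literal pursuit algorithm of~\cite{Cha} builds small autarkies around given
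literals, and Theorem~\ref{upper} uses the same idea. The random marks in
Appendix~\ref{appB} follow the methods of Kim~\cite{Kim} and of Janson and
{\L}uczak~\cite{JL}. The deletion of long paths in Lemma~\ref{cut} is a familiar
device for sparse graphs of large girth; see~\cite{GGH}.

\section{Conclusion}

For random static laws and always executable actions that set one literal,
modularity is compatible with a dependence relation of linear size below the
pure literal threshold and incompatible with one above it. Just above the
threshold the size is already quadratic. In this setting, a designer who wants
a short description has to give something up long before the static laws become
inconsistent. She can restrict the executability of the actions, add static
laws, or let dependences vary with the context. For $k=3$ and $\alpha\le2$,
Theorem~\ref{single} shows that in each given context a bounded list suffices
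for almost every action.

Two questions remain. The first is whether the quadratic bound holds at all
densities above $\alpha_k$ for small $k$ as well. The second concerns the other
remedy proposed in~\cite{HV}, which keeps the dependence relation and adds the
implicit static laws to the theory. We do not know up to which density a
dependence relation of linear size can survive this treatment without the
theory becoming inconsistent.

\appendix

\section{Proof of Theorem~\ref{upper}}\label{appA}

{\bf Certificates in $\Tree$.} Let $X_t$ be the least size of a certificate of
height at most $t$ for a given root literal, with $X_t=\infty$ if there is none.
Then $X_{t+1}$ is distributed as $1$ plus a Poisson$(\lambda)$ number of
independent copies of $M_t$, the minimum of $k-1$ independent copies of $X_t$.
Since $q_t\to0$, the variables $X_t$ decrease to an almost surely finite limit.
So there is $b$ with $\Pr(X_t>b)\le1/(2\lambda(k-1))$ for all $t\ge b$.

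Put $e_t=\Exp[X_t;X_t<\infty]$. Each $e_t$ is finite, because the balls of
$\Tree$ have finite expected size. For $t\ge b$ and $s>b$, using $k\ge3$,
\[
\Pr(s\le M_t<\infty)\le(k-1)\Pr(s\le X_t<\infty)\Pr(X_t>b).
\]
Summing over $s$ gives
\[
e_{t+1}\le1+\lambda\,\Exp[M_t;M_t<\infty]\le1+\lambda b+e_t/2 .
\]
Hence $e^*=\sup_te_t$ is finite. Also $q_{t+1}\le\lambda q_t^2$, so we can fix
$t=O(\ln\ln n)$ with $q_t\le1/n$. We now say regular for $t$-regular.

\medskip\noindent{\bf Regular literals.} Let $Y_\ell$ be the least size of a
certificate of height at most $t$ for $\ell$, provided that $\ell$ is regular
and its $2t$-ball has maximum degree at most $\ln n$. Otherwise put $Y_\ell=0$.
Then $Y_\ell\le n^{o(1)}$. By (G2), $\Exp Y_\ell\le e^*+o(1)$, and for literals
on distinct atoms the covariance is at most $n^{-1+o(1)}$. Chebyshev's
inequality gives $\sum_\ell Y_\ell\le2(e^*+1)n$ w.h.p. By the degree bound in
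(G2), this covers all regular literals.

\medskip\noindent{\bf The other literals.} Call a set of clauses {\em tame} if
at most $n^{0.1}$ literals are not regular and every $4t$-ball has at most
$n^{0.1}$ vertices. By (G2) and Markov's inequality, $\Stat$ is w.h.p.\ tame.
Tameness is preserved when clauses are deleted.

Fix $\ell$, and let $\Stat'$ consist of the clauses that do not mention its
atom. Condition on $\Stat'$ and on which clauses contain $\ell$ or $\neg\ell$.
Suppose that $\Stat'$ is tame and that at most $\ln n$ clauses contain
$\neg\ell$. Reveal these clauses in turn. From each, choose a literal other than
$\neg\ell$ that is regular in $\Stat'$ and at distance more than $4t$ in
$\Stat'$ from the earlier choices. At most $2n^{0.1}\ln n$ atoms are unsuitable,
and each clause offers at least two distinct random atoms. So the probability
that some choice is impossible is at most $n^{-1.8+o(1)}$.

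If all choices succeed, the certificates of the chosen literals in $\Stat'$ use
disjoint sets of atoms, none containing the atom of $\ell$. Together with $\ell$
they form an autarky of $\Stat$ of size at most $1+n^{0.1}\ln n$. By a union
bound, w.h.p.\ every literal lies in such an autarky. The literals that are not
regular therefore contribute $o(n)$ in total. \qed

\section{Proof of Lemma~\ref{stable}}\label{appB}

The {\em core} of a set of clauses is its largest subset in which no literal
occurs without its complement also occurring. The literals on the atoms of the
core form a self-supporting set.

\begin{lemma}\label{core}
Let $0<y<q$ with $f(y)>y$. There is $\eps>0$ such that w.h.p., whichever set of
at most $\eps n$ clauses is deleted from $\Stat$, the core of the remainder has
at least $y^2n$ atoms.
\end{lemma}
\begin{proof}
Put $x=y^{k-1}$. Choose $\alpha'<\alpha$ such that
$g=1-e^{-k\alpha'x/2}$ exceeds $y$, and let $m'=\lfloor\alpha'n\rfloor$. We show
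that the core of $m'$ random clauses has fewer than $y^2n$ atoms with
probability at most $e^{-cn}$, for some $c>0$. This suffices: for small $\eps$
there are at most $e^{cn/2}$ sets of positions to delete, each leaves at least
$m'$ independent clauses, and the core is monotone.

Take $M=km'$ slots carrying independent uniform literals, and group them into
clauses by a uniformly random partition. All clauses have distinct atoms with
probability bounded away from $0$, so it is enough to prove the bound in this
model. Give the slots independent uniform marks in $[0,1]$. Initially all slots
are alive. As long as some living slot carries a literal whose complement is on
no living slot, take the first such slot, join it to the $k-1$ other living
slots with the largest marks, and kill these $k$ slots. When this is no longer
possible, partition the living slots uniformly. They form the core.

Let $\xi$ be the mark of the last slot chosen for its mark, initially $1$. Given
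the literals and the history, the marks of the living slots are independent and
uniform on $[0,\xi]$. So the procedure generates a uniform partition. Moreover,
choosing the largest of $N$ marks increases $-\ln\xi$ by $E/N$, where $E$ is an
independent exponential variable of mean $1$.

Since $xg>y^k$, we can choose $y_1\in(y,1)$ with $y_1^k<xg$. Put
$j=\lceil(1-y_1^k)m'\rceil$. The values of $N$ in the first $j$ steps are
deterministic and of order $n$. The sum of their reciprocals is
$(k-1)\ln(1/y_1)+o(1)$, and $(k-1)\ln(1/y_1)<\ln(1/x)$. By a Chernoff bound,
with probability $1-e^{-\Omega(n)}$ we have $\xi>x$ throughout the first $j$
steps, or until the procedure stops if that is earlier.

Call a slot {\em heavy} if its mark is at most $x$ and some slot with the
complementary literal also has mark at most $x$. The expected number of heavy
slots is $(xg+o(1))M$, and the expected number of atoms with a heavy slot is
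$(g^2+o(1))n$. With probability $1-e^{-\Omega(n)}$ these numbers exceed $y_1^kM$
and $y^2n$ respectively. This follows from the bounded differences inequality,
where for the first number we count at most a large constant number of slots per
literal.

While $\xi>x$, no heavy slot is killed. Indeed, the first one to be killed could
not be chosen for its mark, and its complement would still be on a living heavy
slot. After $j$ steps at most $y_1^kM$ slots would be alive, which is fewer than
the heavy slots. So the procedure stops earlier, with all heavy slots in the
core.
\end{proof}

The core accounts for about $2q^2n$ literals. To reach $2qn$ we add those that
can be derived from it.

Let $B_t$ be the set of atoms with both literals in $K_t$. It contains all atoms
of the core. In $\Tree$ the root belongs to $B_t$ with probability $q_t^2$. Call
a literal {\em $(0,t)$-grounded} if its atom is in $B_t$. Call it
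{\em $(s+1,t)$-grounded} if it is $(0,t)$-grounded or has a reason whose
premises are all $(s,t)$-grounded. This property is determined by a ball of
fixed radius.

\begin{lemma}\label{ground}
There is $s$ such that, for all $t$, a given root literal of $\Tree$ is
$(s,t)$-grounded with probability at least $q-\eta/3$.
\end{lemma}
\begin{proof}
In $\Tree$ the set $K_\infty=\bigcap_tK_t$ is self-supporting, since all degrees
are finite. It contains the root literal with probability $q$. In that event
choose the first reason for it in $K_\infty$, then the first such reason for
each premise, and so on. This gives a $(k-1)$-ary tree of literals.

For a premise $u$, these choices do not examine the child clauses containing
$\neg u$, nor anything below them. So, independently for each premise $u$ and
with probability $q$, one of these clauses is a reason for $\neg u$ in
$K_\infty$. The atom of $u$ is then in every $B_t$, and we cut the tree at $u$.
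What remains is a branching process with mean offspring $(k-1)(1-q)$.

Since $q$ is the largest fixed point of $f$ and $f(1)<1$, we have
\[
1\ge f'(q)=(k-1)(1-q)\,\frac{-\ln(1-q)}{q}>(k-1)(1-q).
\]
So the cut tree is almost surely finite, and a large enough $s$ will do.
\end{proof}

Fix this $s$. By (G3), choose $\gamma>0$ so that any $3\gamma n$ atoms have at
most $\eta n/3$ atoms within distance $2s$. Choose $t$ with
$q_t^2<q^2+\gamma/2$, and $y<q$ with $f(y)>y$ and $y^2>q^2-\gamma$. By (G1),
w.h.p.\ $|B_t|\le(q^2+\gamma)n$ and at least $2(q-\eta/2)n$ literals are
$(s,t)$-grounded.

By (G3) and Lemma~\ref{core}, there is $\eps\in(0,\gamma)$ such that w.h.p.\ the
following holds for every $Z$ with $|Z|\le\eps n$. The clauses that avoid $Z$
have a core whose set $Q$ of atoms satisfies $|Q|\ge(q^2-\gamma)n$. Since
$Q\subseteq B_t$, the set $Z\cup(B_t\setminus Q)$ has at most $3\gamma n$
members.

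Consider an $(s,t)$-grounded literal at distance more than $2s$ from this set.
Its derivation avoids $Z$ and has all its leaves on atoms of $Q$. The literals
of the derivation and the literals on $Q$ together form a self-supporting set,
so the literal belongs to $K(Z)$. Therefore
\[
|K(Z)|\ge2(q-\eta/2)n-2\eta n/3\ge2(q-\eta)n. \tag*{\qed}
\]

\section{Proofs of Lemmas~\ref{three}, \ref{shallow} and~\ref{rigid}}\label{appC}

We write $\Ent(\beta)=-\beta\ln\beta-(1-\beta)\ln(1-\beta)$.

\begin{proof}[Proof of Lemma~\ref{three}]
Suppose that a state $\sigma$ has more than $\eps n$ atoms of depth more than
$R$. For some $t\in\{0,\dots,R-1\}$, at most $n/R$ atoms have depth exactly
$t+1$. Let $Y$ be the set of atoms of depth more than $t$, and let $\tau$ be the
restriction of $\sigma$ to $Y$. Then $|Y|=\beta n$ with $\beta>\eps$, and:
\begin{itemize}
\item[(a)] for all but at most $n/R$ atoms $x\in Y$, some clause with all its
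atoms in $Y$ has exactly one literal true in $\tau$, and that literal is on $x$;
\item[(b)] every clause with two literals false in $\tau$ has its third literal
true in $\tau$.
\end{itemize}
Property (a) holds for every atom of depth more than $t+1$. In (b), the clause is
critical for its third atom, which therefore has depth more than $t+1$ and
belongs to $Y$.

We bound the expected number of partial valuations $\tau$ satisfying (a) and
(b). At the price of a factor $O(\sqrt n)$, let the number of clauses be Poisson
with mean $m$. The numbers of clauses of disjoint kinds are then independent.
For a given $x\in Y$, the expected number of clauses as in (a) is $r+o(1)$,
where $r=3\alpha\beta^2/8$. A random clause violates (b) with probability
\[
(\beta/2)^3+3(\beta/2)^2(1-\beta)+o(1)=3\beta^2/4-5\beta^3/8+o(1).
\]
The expected number of such $\tau$ with $|Y|=\beta n$ is thus at most
$\exp(n(\phi_\alpha(\beta)+\zeta_R+o(1)))$, where
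\[
\phi_\alpha(\beta)=\Ent(\beta)+\beta\ln\bigl(2(1-e^{-r})\bigr)
-\alpha\bigl(3\beta^2/4-5\beta^3/8\bigr).
\]
The term $\zeta_R$ accounts for the exceptions in (a). It tends to $0$ as
$R\to\infty$, uniformly for $\beta\ge\eps$. So it suffices to prove that
$\phi_\alpha(\beta)\le-0.03\beta$.

For $\alpha\le2$ we have $r/(e^r-1)\ge1-r/2\ge5/8$, and hence
\[
\frac1\beta\,\frac{\partial\phi_\alpha}{\partial\alpha}
=\frac1\alpha\,\frac r{e^r-1}-\Bigl(\frac{3\beta}4-\frac{5\beta^2}8\Bigr)
\ge\frac5{16}-\frac9{40}>0 .
\]
So we may take $\alpha=2$. From $1-e^{-r}\le r/(1+r/2)$ we get
$\phi_2(\beta)\le\beta\psi(\beta)$, where
\[
\psi(\beta)=\ln\frac{3\beta}2-\ln\Bigl(1+\frac{3\beta^2}8\Bigr)
-\frac{1-\beta}\beta\ln(1-\beta)-\frac{3\beta}2+\frac{5\beta^2}4 .
\]
The second summand is concave on $(0,1)$. The third equals
$1-\sum_{j\ge1}\beta^j/(j(j+1))$, so its second derivative is at most
$-1/(3(1-\beta))$. Using $1/\beta^2\ge2/\beta-1$ and the Cauchy--Schwarz
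inequality,
\[
\psi''(\beta)\le\frac72-\frac2\beta-\frac1{3(1-\beta)}
\le\frac72-\Bigl(\sqrt2+\frac1{\sqrt3}\Bigr)^2<0 .
\]
Finally,
\begin{gather*}
\psi(4/5)=\ln\tfrac{30}{31}+\tfrac14\ln5-\tfrac25<-0.0304,\\
\psi'(4/5)=3-\tfrac{15}{31}-\tfrac{25}{16}\ln5\in(0,\,0.0014).
\end{gather*}
The tangent at $4/5$ shows that $\psi<-0.03$ on $(0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{shallow}]
Suppose first that $\alpha\le2$. Keep the first three literals of each clause,
and let $\sigma$ satisfy the shortened clauses. If a clause of $\Stat$ is
critical for $x$, so is its shortening. Depths with respect to $\Stat$ are
therefore no larger than depths with respect to the shortened clauses, and
Lemma~\ref{three} applies.

Now let $k$ be large and $\alpha\le2^k/\sqrt k$. Put $a=\ln k/k$, and let $A$
consist of the $\lfloor an\rfloor$ atoms of least index. From each clause that
meets $A$, drop the literal of least index. From every other clause drop a
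uniformly random literal. A given unordered clause of width $k-1$ results with
probability at most
\[
\frac{2an+2n/k}{2^k\binom nk}
=\frac{\ln k+1+o(1)}{2^{k-1}\binom n{k-1}} .
\]
By rejection sampling, the shortened clauses are w.h.p.\ contained in a
uniformly random set of clauses of width $k-1$ and density $(\ln k+3)\alpha$.
For large $k$ this density is below $0.6\cdot2^{k-1}$. So w.h.p.\ some $\sigma$
satisfies all the shortened clauses. If a clause of $\Stat$ meets $A$ and is
critical for $x$ in $\sigma$, its dropped atom is not $x$. It thus contains an
atom of $A$ whose index is smaller than that of $x$.

Consequently, an atom of $A$ of depth more than $j$ is the start of a path
through $j+1$ atoms with decreasing indices. In $\Tree$ the expected number of
such paths from the root is $(2\lambda(k-1))^j/(j+1)!$, which tends to $0$. By
(G1), for every $\gamma>0$ there is $j$ such that w.h.p.\ at most $\gamma n$
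atoms of $A$ have depth more than $j$.

Let $\Stat'$ consist of the clauses that avoid $A$. We claim that for some $i$,
w.h.p.\ every model of $\Stat'$ has at most $\eps n/2$ atoms of depth more than
$i$ with respect to $\Stat'$. Repeat the count in the proof of
Lemma~\ref{three}, for sets $Y$ disjoint from $A$ and using only (a). Here
$\beta\le1-a+o(1)$, so for large $k$ the expected number of clauses as in (a) for
a given atom is
\[
k\alpha2^{-k}\beta^{k-1}+o(1)\le\sqrt k\,(1-a)^{k-2}\beta+o(1)\le\beta/10 .
\]
The exponent that replaces $\phi_\alpha(\beta)$ is at most
$\Ent(\beta)+\beta\ln(\beta/5)\le\beta\ln(e/5)<0$. This proves the claim.

By (G3), choose $j$ so that at most $\eps n/2$ atoms lie within distance $2i$ of
an atom of $A$ of depth more than $j$. Suppose that $x\notin A$ has depth at most
$h$ with respect to $\Stat'$, and that no such atom of $A$ is within distance
$2h$ of $x$. Then $x$ has depth at most $h+j$ with respect to $\Stat$. This
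follows by induction on $h$, since each clause critical for $x$ either belongs to
$\Stat'$ or contains an atom of $A$ of depth at most $j$. So $R=i+j$ will do.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{rigid}]
Given a valuation $\sigma$, say that a clause {\em pins} a set $A$ of atoms if it
is critical for an atom of $A$ and contains no other atom of $A$. Call $A$
{\em medium} if $n/k\le|A|\le2n/k$. For large $k$, a random clause pins a given
medium set with probability at least $0.26\cdot2^{-k}$, because
$se^{-s}\ge2e^{-2}>0.27$ for $s\in[1,2]$.

Let $\Stat^+$ be a random set of clauses of density
$\alpha^+=\max(\alpha,\,0.6\cdot2^k)$. Fix $\sigma$ and a medium set $A$, and let
$X$ be the number of clauses of $\Stat^+$ that pin $A$. Then
\begin{align*}
\Pr(\sigma\models\Stat^+,\ X\le n/100)
&\le e^{0.02n}\,\Exp\bigl[e^{-2X};\sigma\models\Stat^+\bigr]\\
&\le e^{0.02n}\Bigl(1-2^{-k}\bigl(1+0.26(1-e^{-2})\bigr)\Bigr)^{\lfloor\alpha^+n\rfloor}
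\le e^{-0.71n}.
\end{align*}
For large $k$ there are at most $e^{0.7n}$ pairs $(\sigma,A)$. So w.h.p., for
every model of $\Stat^+$, every medium set is pinned by more than $n/100$
clauses.

If $\alpha^+=\alpha$, take $\Stat=\Stat^+$ and let $\sigma$ be any state, if
there is one. Otherwise $\Stat^+$ is w.h.p.\ consistent. Choose a model $\sigma$
of it, and then obtain $\Stat$ by keeping $m$ of its clauses uniformly at random.
The proportion kept is at least $1/\sqrt k$. So a given medium set loses all the
clauses that pin it with probability at most $e^{-n/(100\sqrt k)}$. The number of
medium sets is $e^{O(\ln k/k)n}$. In both cases, then, w.h.p.\ every medium set
is pinned by a clause of $\Stat$.

The set of atoms on which another state differs from $\sigma$ is not pinned, and
a union of sets that are not pinned is not pinned. Consider all such difference
sets of size at most $n/k$. If their union had $n/k$ or more members, some
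partial union would be medium. So their union has fewer than $n/k$ members, and
every atom outside it has the required property.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACO} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase
transitions. In {\em Proc.\ FOCS}, 2008. arXiv:0803.2122.

\bibitem{AP} D.~Achlioptas and Y.~Peres. The threshold for random $k$-SAT is
$2^k\log2-O(k)$. {\em J.\ Amer.\ Math.\ Soc.}, 17, 2004.

\bibitem{ART} D.~Achlioptas and F.~Ricci-Tersenghi. On the solution-space
geometry of random constraint satisfaction problems. In {\em Proc.\ STOC}, 2006.
arXiv:cs/0611052.

\bibitem{BDSZ} A.~Braunstein, L.~Dall'Asta, G.~Semerjian and L.~Zdeborov\'a. The
large deviations of the whitening process in random constraint satisfaction
problems. arXiv:1602.01700, 2016.

\bibitem{BFU} A.~Broder, A.~Frieze and E.~Upfal. On the satisfiability and
maximum satisfiability of random 3-CNF formulas. In {\em Proc.\ SODA}, 1993.

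\bibitem{CGH} M.~Castilho, O.~Gasquet and A.~Herzig. Formalizing action and
change in modal logic I: the frame problem. {\em J.\ Logic Comput.}, 9, 1999.

\bibitem{Cha} A.~Chatterjee, A.~Coja-Oghlan, C.~Greenhill, V.~Pfenninger,
M.~Rolvien, P.~Zakharov and K.~Zampetakis. The random $k$-SAT Gibbs uniqueness
threshold revisited. arXiv:2506.01359, 2025.

\bibitem{FS} A.~Frieze and S.~Suen. Analysis of two simple heuristics on a
random instance of $k$-SAT. {\em J.\ Algorithms}, 20, 1996.

\bibitem{GGH} A.~Galluccio, L.~Goddyn and P.~Hell. High-girth graphs avoiding a
minor are nearly bipartite. {\em J.\ Combin.\ Theory Ser.\ B}, 83, 2001.

\bibitem{GPR} M.~Ginsberg, A.~Parkes and A.~Roy. Supermodels and robustness. In
{\em Proc.\ AAAI}, 1998.

\bibitem{HV} A.~Herzig and I.~Varzinczak. Metatheory of actions: beyond
consistency. {\em Artificial Intelligence}, 171, 2007. arXiv:cs/0603034.

\bibitem{JL} S.~Janson and M.~{\L}uczak. A simple solution to the $k$-core
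problem. {\em Random Structures Algorithms}, 30, 2007.

\bibitem{Kim} J.~H.~Kim. Poisson cloning model for random graphs. In
{\em Proc.\ ICM}, 2006.

\bibitem{KSS} L.~Kroc, A.~Sabharwal and B.~Selman. Survey propagation revisited.
In {\em Proc.\ UAI}, 2007.

\bibitem{LLM} J.~Lang, F.~Lin and P.~Marquis. Causal theories of action: a
computational core. In {\em Proc.\ IJCAI}, 2003.

\bibitem{LR} F.~Lin and R.~Reiter. State constraints revisited.
{\em J.\ Logic Comput.}, 4, 1994.

\bibitem{LMS} M.~Luby, M.~Mitzenmacher and A.~Shokrollahi. Analysis of random
processes via and-or tree evaluation. In {\em Proc.\ SODA}, 1998.

\bibitem{MSL} D.~Mitchell, B.~Selman and H.~Levesque. Hard and easy
distributions of SAT problems. In {\em Proc.\ AAAI}, 1992.

\bibitem{Molloy} M.~Molloy. Cores in random hypergraphs and Boolean formulas.
{\em Random Structures Algorithms}, 27, 2005.

\bibitem{MS} B.~Monien and E.~Speckenmeyer. Solving satisfiability in less than
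$2^n$ steps. {\em Discrete Appl.\ Math.}, 10, 1985.

\bibitem{MSh} A.~Montanari and D.~Shah. Counting good truth assignments of
random $k$-SAT formulae. In {\em Proc.\ SODA}, 2007.

\bibitem{Reiter} R.~Reiter. {\em Knowledge in Action}. MIT Press, 2001.

\bibitem{Sem} G.~Semerjian. On the freezing of variables in random constraint
satisfaction problems. arXiv:0705.2147, 2007.

\bibitem{Var} I.~Varzinczak. On action theory change.
{\em J.\ Artificial Intelligence Res.}, 37, 2010. arXiv:1401.3835.

\bibitem{WYYZ} C.~Wang, Y.~Yin, Y.~Yu and Y.~Zhang. Single-variable connectivity
in random $k$-SAT. arXiv:2611.05981, 2026.

\end{thebibliography}

\end{document}
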